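\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Sol}{\mathfrak X}
\newcommand{\pf}{\noindent\textit{Proof}. }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{Bayesian distributionally robust variational inequalities:\\ uniform Hausdorff rates without growth conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Chen and Chen proved that the solutions of a regularized Bayesian distributionally robust variational inequality (DRVI) with Lipschitz data approach the true solution set in an iterated limit. Under the same hypotheses, we prove a two-sided, nonasymptotic bound. For all constant shifts of the data outside a set of relative measure $p$, the Hausdorff distance between the two solution sets is at most $\exp(Cp^{-1}\log^2(2/p))$ times the sum of the parameter error and the regularization parameter. One constant $C$ serves all data with given dimensions and bounds. No growth condition, monotonicity or differentiability is needed. In dimension $d\ge3$ the factor cannot be smaller than $\exp(cp^{-1+1/d})$, so the power $p^{-1}$ is the best one valid in all dimensions. A corresponding lower bound holds for every estimator. The main tool is a quantitative Sard theorem for the stable values of Lipschitz maps.

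\medskip
\textbf{Keywords:} distributional robustness; Bayesian ambiguity set; Hausdorff convergence; quantitative Sard theorem; smoothed analysis
\end{abstract}

\section{Introduction}
Let $\X\subseteq\R^d$ be nonempty, convex and compact, with normal cone $\mathcal N_\X$, and let $\Theta$ be the probability simplex in $\R^n$. A random vector $\xi$ follows a mixture $P_{\theta^c}=\sum_j\theta^c_jQ_j$ with known components and unknown weights $\theta^c\in\Theta$. Given an $\R^d$-valued map $\Phi(x,\xi)$ and a loss $\varphi(x,\xi)$, put
\[
A(x):=\big[\mathbb E_{Q_1}\Phi(x,\xi),\dots,\mathbb E_{Q_n}\Phi(x,\xi)\big]\in\R^{d\times n},\qquad
g(x):=\big(\mathbb E_{Q_j}\varphi(x,\xi)\big)_{j=1}^n .
\]
A pair $\pi=(\bar\theta,r)\in\Theta\times[0,\infty)$ defines the ambiguity set $\Theta_\pi:=\{\theta\in\Theta\mid\|\theta-\bar\theta\|_\infty\le r\}$. For a regularization parameter $\lambda\ge0$ and a shift $y=(a,b)\in\R^d\times\R^n$, we seek $(x,\theta)$ such that
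\begin{equation}\tag{$\mathrm B^\lambda_{\pi,y}$}\label{B}
\begin{aligned}
a&\in A(x)\theta+\mathcal N_\X(x),\\
\theta&\in\argmax_{\theta'\in\Theta_\pi}\ \theta'^\top(g(x)+b)-\lambda\|\theta'\|^2 .
\end{aligned}
\end{equation}
The set of $x$-solutions is denoted by $\Sol^\lambda_y(\pi)$, and we omit $\lambda$ when it is zero. For $y=0$ this is the Bayesian DRVI of Ma, Chen and Chen \cite{MCC}, which builds on \cite{SSC}. The true problem has $\lambda=0$ and $\pi^c=(\theta^c,r^c)$. The data-driven problem has $\hat\pi_N=(\hat\theta_N,r^c+\hat\delta_N)$, where $\hat\theta_N$ and the credible radius $\hat\delta_N$ are computed from a sample $\mathcal S^N$ of size $N$.

Let $\mathbb D$ and $\mathbb H$ be the one-sided deviation and the Hausdorff distance in the $\ell_\infty$ norm. The main convergence theorem of \cite[Theorem 5]{MCC} states that, for Lipschitz $A$ and $g$, almost surely
\begin{equation}\label{old}
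\lim_{N\to\infty}\lim_{\lambda\downarrow0}\mathbb D\big(\Sol_0^\lambda(\hat\pi_N),\Sol_0(\pi^c)\big)=0 .
\end{equation}
This gives no rate, and it allows the data-driven problem to miss true solutions. The quantitative version \cite[Theorem 7]{MCC} is expressed through an unknown growth function. It also requires a lower-level growth condition, which forces the worst-case weights to be independent of $x$ (Remark~\ref{rem:growth}).

Rates for related problems rely on further structure. The limit theorems of \cite{KR,DDJ} assume regularity of the solution map at the solution of interest. The recent finite-sample bounds of Tao and Xu \cite{TX} concern Bayesian games with a unique equilibrium. The closest generic result is due to Drusvyatskiy, Ioffe and Lewis \cite{DIL}: semialgebraic problems are strongly regular at almost every shift. They also show that this fails without semialgebraicity. Random shifts are used in \cite{ADS} to control the residuals of convex and monotone problems.

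Some genericity is necessary here, since at a prescribed shift there may be neither a rate nor Hausdorff convergence (Example~\ref{ex}). For one fixed instance, Rademacher's theorem and the area formula can be used to obtain a finite stability constant at almost every shift. That argument gives no control of the constant, and hence no finite-sample guarantee. In the spirit of smoothed analysis \cite{ST}, we ask for a constant that is uniform over the whole class of problems in \eqref{old}. Our results are as follows.

\begin{itemize}
\item \textbf{Convergence}. At every shift, including $y=0$, the limit in \eqref{old} holds jointly in $N$ and $\lambda$. A residual tolerance makes it two-sided (Theorem~\ref{thm:every}). This part is elementary.

\item \textbf{Stability}. Outside a fraction $p$ of any cube of shifts,
\[
\mathbb H\big(\Sol^\lambda_y(\hat\pi_N),\Sol_y(\pi^c)\big)\le \exp\!\big(Cp^{-1}\log^2(2/p)\big)\big(\|\hat\theta_N-\theta^c\|_\infty+\hat\delta_N+\lambda\big)
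\]
for every sample and every $\lambda\ge0$ (Theorem~\ref{thm:main}). The constant $C$ depends only on the dimensions, the size of the cube and a bound on the data. In particular, a root-$N$ estimate of the weights recovers the entire solution set at rate $N^{-1/2}+\lambda$ for almost every shift.

\item \textbf{Lower bounds}. For $d\ge3$, the factor must be at least $\exp(cp^{-1+1/d})$. Under a random shift, every estimator fails on some instance with probability at least $c(\log N)^{-d/(d-1)}$ (Theorem~\ref{thm:lower}). The Bayesian DRVI with a root-$N$ estimate and $\lambda=O(N^{-1/2})$ fails with probability $O((\log\log N)^2/\log N)$.
\end{itemize}

The upper bound rests on a quantitative Sard theorem for Lipschitz maps (Theorem~\ref{thm:sard}). Quantitative Sard theorems for smooth maps go back to Yomdin \cite{Yom}. For Lipschitz maps, David \cite{Dav}, Jones \cite{Jon} and Azzam and Schul \cite{AS} obtained quantitative decompositions into well-behaved pieces. From this literature we take the idea of counting bad scales by a square function of the kind studied by Dorronsoro \cite{Dor}. Our conclusion is different: it concerns the survival of all preimages of a value under perturbation. The power $p^{-1}$ comes from an anisotropic estimate at a single scale (Lemma~\ref{lem:one}). The lower bound combines the self-similar scheme of Kaufman \cite{Kau} with the idea of carrying degree through thin tubes, as in the dipoles of Brezis, Coron and Lieb \cite{BCL}.

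Section 2 gives an example and rewrites \eqref{B} as an equation. Section 3 treats existence and convergence at every shift. Section 4 proves the uniform bound and its statistical consequences. Section 5 constructs the worst-case instances, and Section 6 concludes.

\section{Model setup and preliminaries}
We write $\|\cdot\|$ for Euclidean and operator norms, $B(z,s)$ for a closed ball, $|\cdot|$ for Lebesgue measure, $\Pi_S$ for the projection onto a closed convex set $S$, and $D:=d+n$. For $\pi=(\bar\theta,r)$ and $\pi'=(\bar\theta',r')$, put
\[
\Delta(\pi,\pi'):=\|\bar\theta-\bar\theta'\|_\infty+|r-r'|,\qquad \Delta_N:=\Delta(\hat\pi_N,\pi^c).
\]

\begin{assumption}\label{a1}
The maps $A$ and $g$ are $M$-Lipschitz on $\X$, and $\|x\|,\|A(x)\|,\|g(x)\|\le M$ for all $x\in\X$.
\end{assumption}

\begin{assumption}\label{a2}
$\Delta_N\to0$ almost surely.
\end{assumption}

Both assumptions hold under the hypotheses of \cite[Theorem 5]{MCC}; the second is \cite[Lemma 1]{MCC}. The following example shows what can be expected.

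\begin{example}\label{ex}
Let $\chi=1$ on $[0,\frac12]$ and $\chi=-1$ on $(\frac12,1]$. Let $Q_1,Q_2$ have densities $1\pm\chi/2$ on $[0,1]$, and put $\theta(t)=(\frac12+t,\frac12-t)$. Then $P_{\theta(t)}$ has density $1+t\chi$, and the mean of $\chi(\xi)$ is $t$. Take $\X=[-2,2]$.

(i) Let $\Phi=x+\chi(\xi)$, $\varphi=x^2/2+x\chi(\xi)$ and $|a|\le1$. With $I=\{t\mid\theta(t)\in\Theta_\pi\}$, the unique solution is
\[
x=a-\Pi_I\Big(\frac{a+b_1-b_2}{1+4\lambda}\Big).
\]
Errors of order $\Delta$ and of order $\lambda$ therefore both occur on open sets of shifts.

(ii) Let $\Phi=h(x)-\chi(\xi)$, $\varphi=0$, $r=0$ and $y=0$, where $h$ is odd and Lipschitz. If $h$ is strictly increasing, the solution for small $t$ is $h^{-1}(t)$. It tends to $0$ as slowly as we please when $h$ is flat enough at $0$. If $h=0$, the solution set is $\X$ for $t=0$ and a single endpoint for $t\ne0$.
\end{example}

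\subsection{Reformulation as an equation}
We use Robinson's normal map \cite{Rob}. For $z=(u,v)\in\R^d\times\R^n$, put $x=\Pi_\X(u)$, $\theta=\Pi_{\Theta_\pi}(v)$ and
\[
F_{\pi,\lambda}(z):=\big(A(x)\theta+u-x,\ \ 2\lambda\theta-g(x)+v-\theta\big).
\]
The second line of \eqref{B} says that $g(x)+b-2\lambda\theta\in\mathcal N_{\Theta_\pi}(\theta)$. Since $x=\Pi_S(u)$ if and only if $u-x\in\mathcal N_S(x)$, we obtain
\begin{equation}\label{normal}
\Sol^\lambda_y(\pi)=\{\Pi_\X(u)\mid F_{\pi,\lambda}(u,v)=y\text{ for some }v\}.
\end{equation}
Projections onto a polyhedron depend in a Lipschitz way on its right-hand side \cite{Yen}. In our case there is a short proof with an explicit constant.

\begin{lemma}\label{lem:proj}
For all $v,\pi,\pi'$ we have $\|\Pi_{\Theta_\pi}(v)-\Pi_{\Theta_{\pi'}}(v)\|_1\le2n\Delta(\pi,\pi')$.
\end{lemma}
\pf Call the two projections $\theta$ and $\theta'$, and put $\Delta=\Delta(\pi,\pi')$. By the optimality conditions there is $\mu\in\R$ such that each $\theta_j$ is the projection of $v_j-\mu$ onto $I_j=[(\bar\theta_j-r)^+,\bar\theta_j+r]$. Likewise $\theta'_j=\Pi_{I'_j}(v_j-\mu')$. Put $\theta''_j=\Pi_{I'_j}(v_j-\mu)$. Corresponding endpoints of $I_j$ and $I_j'$ differ by at most $\Delta$, so $\|\theta-\theta''\|_1\le n\Delta$. The entries of $\theta'-\theta''$ are all nonnegative or all nonpositive, and $\theta$ and $\theta'$ have the same sum. Hence
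\[
\|\theta'-\theta''\|_1=\Big|\sum_j(\theta_j-\theta''_j)\Big|\le n\Delta .
\]
The triangle inequality finishes the proof. \eop

\begin{lemma}\label{lem:F}
Under Assumption~\ref{a1}, $F_{\pi,0}$ is $(3M+1)$-Lipschitz and $\|F_{\pi,0}(z)-z\|\le3M+1$. Moreover,
\[
\sup_z\|F_{\pi,\lambda}(z)-F_{\pi',0}(z)\|\le\varepsilon(\pi,\pi',\lambda):=2n(M+1)\Delta(\pi,\pi')+2\lambda .
\]
\end{lemma}
\pf Both $\Pi_S$ and $\mathrm{id}-\Pi_S$ are nonexpansive, and $\|\theta\|\le1$ on $\Theta$. This gives the first two claims. In the third, the point $x$ is the same for both maps, and Lemma~\ref{lem:proj} bounds the change in $\theta$. \eop

\section{Existence and joint convergence of solutions}
If $G:\R^D\to\R^D$ is continuous and $\sup_z\|G(z)-z\|\le R$, then Brouwer's theorem, applied to $z\mapsto y+z-G(z)$, shows that
\begin{equation}\label{exist}
\emptyset\ne G^{-1}(y)\subseteq B(y,R)\quad\text{for every }y .
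\end{equation}
Thus every $\Sol^\lambda_y(\pi)$ is nonempty and compact, as in \cite[Proposition 1]{MCC}. Following a standard device in set estimation \cite{CHT}, we also consider the relaxed sets
\[
\Sol^\lambda_y(\pi;s):=\{\Pi_\X(u)\mid\|F_{\pi,\lambda}(u,v)-y\|\le s\text{ for some }v\}
\]
and the nondecreasing function $\omega_y(s):=\mathbb D(\Sol_y(\pi^c;s),\Sol_y(\pi^c))$.

\begin{theorem}\label{thm:every}
Let Assumption~\ref{a1} hold, fix any $y$, and put $\varepsilon=\varepsilon(\pi,\pi^c,\lambda)$. Then $\omega_y(s)\to0$ as $s\downarrow0$, and
\[
\mathbb D\big(\Sol^\lambda_y(\pi),\Sol_y(\pi^c)\big)\le\omega_y(\varepsilon),\qquad
\mathbb H\big(\Sol^\lambda_y(\pi;s),\Sol_y(\pi^c)\big)\le\omega_y(2s)\quad\text{for }s\ge\varepsilon .
\]
Under Assumption~\ref{a2}, the limit \eqref{old} therefore holds along every sequence $\lambda_N\to0$.
\end{theorem}
\pf A sequence with $F_{\pi^c,0}(z_i)\to y$ is bounded, and its cluster points solve $F_{\pi^c,0}(z)=y$. Hence $\omega_y(s)\to0$. Lemma~\ref{lem:F} gives $\Sol^\lambda_y(\pi)\subseteq\Sol_y(\pi^c;\varepsilon)$ and, for $s\ge\varepsilon$,
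\[
\Sol_y(\pi^c)\subseteq\Sol^\lambda_y(\pi;s)\subseteq\Sol_y(\pi^c;2s).
\]
These inclusions imply both bounds. \eop

By Example~\ref{ex}(ii), $\omega_y$ can decay arbitrarily slowly at a prescribed shift. We show next that it is linear, with a uniform slope, at most shifts.

\section{Uniform stability of solution sets}
\begin{definition}
A point $y$ is a \emph{$K$-stable value} of $F:\R^D\to\R^D$ if the following holds. Whenever $\varepsilon>0$, $\|F(z)-y\|\le\varepsilon$, and $G$ is continuous with $\sup\|G-F\|\le\varepsilon$, there is $\bar z$ with $G(\bar z)=y$ and $\|\bar z-z\|\le K\varepsilon$.
\end{definition}

The choice $G=F$ gives a global error bound. The choice $F(z)=y$ says that each solution survives perturbation. Stability thus controls both halves of the Hausdorff distance.

\subsection{An estimate at a single scale}
In this subsection $D\ge2$, and $c,C$ denote positive constants depending only on $D$. We write $\nabla f$ for the Jacobian matrix and $U_P$ for the mean of $U$ over $P$. We use Browder's theorem \cite{Bro}: if $\mathcal D$ is compact and convex and $\Psi:\mathcal D\times[-1,1]\to\mathcal D$ is continuous, then $\{(w,t)\mid\Psi(w,t)=w\}$ contains a connected set that meets both $t=-1$ and $t=1$.

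\begin{lemma}\label{lem:one}
There is a constant $C_1\ge1$, depending only on $D$, with the following property. Let $\eta\in(0,\frac12]$, $\tau=\eta^{D+2}/C_1$ and $B=B(0,3\sqrt D)$. Let $f:\R^D\to\R^D$ be $C^1$ and $1$-Lipschitz, let $J$ be a matrix with $\|J\|\le1$, and put $\mathcal E=\int_B\|\nabla f-J\|^2$. Then there is a Borel set $Y$ with
\[
|Y|\le C\log(1/\eta)\,\mathcal E
\]
such that, if $y\notin Y$ and $\|f(z)-y\|\le\tau$ for some $z\in B(0,1)$, at least one of the following holds:
\begin{enumerate}
\item[(a)] $|\{w\in B\mid\|f(w)-y\|\le4\sqrt D\,\eta\}|\ge\eta^{D-1}$;
\item[(b)] every continuous $G$ with $\|G-f\|\le\tau$ on $B$ takes the value $y$ in $B$.
\end{enumerate}
\end{lemma}
\pf After orthogonal changes of coordinates, $J=\operatorname{diag}(\sigma_1,\dots,\sigma_D)$ with $1\ge\sigma_1\ge\dots\ge\sigma_D\ge0$. Put $U(w)=f(w)-Jw$, which is $2$-Lipschitz, and $\Omega=[-3,3]^D\subseteq B$. Note that $\tau\le\eta/2$.

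\smallskip\noindent\emph{(i) The case $\mathcal E<\tau$.}
Let $\delta=\max_\Omega\|U-U_\Omega\|$. Then $\|U-U_\Omega\|\ge\delta/2$ on a subset of $\Omega$ of measure at least $c\delta^D$. The Poincar\'e inequality gives $\delta^{D+2}\le C\mathcal E$, so $\delta\le\eta/2$ if $C_1$ is large. Hence
\[
\|f(w)-y-J(w-z)\|_\infty\le\eta+\tau\qquad(w\in\Omega).
\]
If $\sigma_D\ge2\eta$, then $w\mapsto w-J^{-1}(G(w)-y)$ maps $z+[-1,1]^D$ into itself, and Brouwer's theorem gives (b). Otherwise $\|f-y\|_\infty\le4\eta$ on $z+[-\eta,\eta]^{D-1}\times[-1,1]$, which gives (a). We may take $Y=\emptyset$. From now on, let $\mathcal E\ge\tau$.

\smallskip\noindent\emph{(ii) An energy bound on boxes.}
Put $\gamma_i=\max\{\sigma_i,\eta\}$ for $i<D$, and $\gamma_D=\gamma_{D-1}$. Define
\[
|w|_*=\max_i\gamma_i|w_i|,\qquad P(z,r)=\{w\in\Omega\mid|w-z|_*\le r\}.
\]
Then $\|Jw\|_\infty\le|w|_*$. For $z\in\Omega$, let $r(z)$ be the largest $r\ge0$ such that $\max_{w\in P(z,r)}\|U(w)-U(z)\|_\infty\ge r/4$. We have $r(z)\le C$ and, by maximality,
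\begin{equation}\label{stop}
\|U(w)-U(z)\|_\infty\le\tfrac14\max\{|w-z|_*,r(z)\}\qquad(w\in\Omega).
\end{equation}
We claim that
\begin{equation}\label{cap}
r(z)^D\le C\log(1/\eta)\int_{P(z,r(z))}\|\nabla U\|^2 .
\end{equation}
Let $r=r(z)>0$ and $P=P(z,r)$. The $i$th side of the box $P$ is comparable to $\min\{r/\gamma_i,1\}$. So all sides are at least $cr$, the last \emph{two} are at least $c\diam P$, and $\diam P\le Cr/\eta$.

Choose $w\in P$ with $\|U(w)-U_P\|\ge r/8$. Put
\[
t_j=\frac{2^jr}{32\sqrt D},\qquad P_j=P\cap(w+[-t_j,t_j]^D),
\]
and let $j_0\le C\log(1/\eta)$ be the first index with $P_{j_0}=P$. For $j\le j_0$ we have $|P_j|\ge ct_j^2r^{D-2}$. By convexity, $|P_j|\le2^D|P_{j-1}|$. Also $\|U(w)-U_{P_0}\|\le r/16$. With $\kappa_j=t_j|P_j|^{-1}\mathbf 1_{P_j}$, the $L^1$ Poincar\'e inequality on boxes gives
\[
\frac r{16}\le\sum_{j=1}^{j_0}\|U_{P_j}-U_{P_{j-1}}\|\le C\int_P\Big(\sum_{j=1}^{j_0}\kappa_j\Big)\|\nabla U\| .
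\]
For $i\le j$ we have $\int\kappa_i\kappa_j=t_it_j/|P_j|\le C2^{i-j}r^{2-D}$. Hence $\|\sum_j\kappa_j\|_{L^2}^2\le Cj_0r^{2-D}$, and \eqref{cap} follows from the Cauchy--Schwarz inequality.

\smallskip\noindent\emph{(iii) Removing the rough points.}
Let $Z$ be the compact set of all $z\in[-1,1]^D$ such that
\begin{equation}\label{flat}
\|U(w)-U(z)\|_\infty\le\tfrac14\max\{|w-z|_*,\tau\}\qquad(w\in\Omega).
\end{equation}
By \eqref{stop}, every $z\in[-1,1]^D\setminus Z$ has $r(z)>\tau$. Vitali's covering lemma gives disjoint boxes $P(z_i,r_i)$, with $r_i=r(z_i)>\tau$, such that the boxes $P(z_i,5r_i)$ cover these points. On $P(z_i,5r_i)$, \eqref{stop} gives $\|f-f(z_i)\|_\infty\le7r_i$.

Let $Y_1=\bigcup_i\big(f(z_i)+[-8r_i,8r_i]^D\big)$. By \eqref{cap}, $|Y_1|\le C\log(1/\eta)\mathcal E$. If $y\notin Y_1$, then the point $z$ in the statement belongs to $Z$.

Suppose that $\sigma_{D-1}\le\eta$. Then $\gamma_D=\eta$, so $|P(z,\eta)|\ge\eta^{D-1}$. By \eqref{flat}, $\|f-y\|_\infty\le2\eta$ on this box. Thus (a) holds with $Y=Y_1$.

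\smallskip\noindent\emph{(iv) The case $\sigma:=\sigma_{D-1}>\eta$.}
Primes will denote the first $D-1$ coordinates, and $J'=\operatorname{diag}(\sigma_1,\dots,\sigma_{D-1})$. Let $S=f(Z)+[-\tau,\tau]^D$, a compact set of diameter at most $C$. Let $Y_2$ consist of those points of $S$ that lie within $3\tau$ of the highest or the lowest point of $S$ on their line parallel to $e_D$. By Fubini's theorem, $|Y_2|\le C\tau\le C\mathcal E$. We take $Y=Y_1\cup Y_2$ and prove (b).

Put $\mathcal D=\{w'\mid\|J'(w'-z')\|_\infty\le2\sigma\}$. The cylinder $\mathcal D\times[-1,1]$ lies in $\Omega$, and $|w-z|_*\le2\sigma$ on it. There \eqref{flat} yields
\[
\|G'(w)-y'-J'(w'-z')\|_\infty\le2\tau+\sigma/2\le2\sigma .
\]
So $w\mapsto w'-J'^{-1}(G'(w)-y')$ maps the cylinder into $\mathcal D$. Browder's theorem gives a connected set $\Gamma\subseteq\Omega$ on which $G'=y'$ and on which $w_D$ takes every value in $[-1,1]$.

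Let $\bar y\in S$ satisfy $\bar y'=y'$. Choose $\bar z\in Z$ with $\|f(\bar z)-\bar y\|_\infty\le\tau$, and then $w\in\Gamma$ with $w_D=\bar z_D$. Applying \eqref{flat} at $\bar z$, we get
\[
|w-\bar z|_*=\|J'(w'-\bar z')\|_\infty\le2\tau+\tfrac14\max\{|w-\bar z|_*,\tau\}.
\]
Hence $|w-\bar z|_*\le3\tau$. The last coordinate of \eqref{flat} now gives $|f_D(w)-f_D(\bar z)|\le3\tau/4$, and so $|G_D(w)-\bar y_D|<3\tau$.

Since $y\in S\setminus Y_2$, we can choose $\bar y$ with $\bar y_D>y_D+3\tau$, and also with $\bar y_D<y_D-3\tau$. Thus $G_D-y_D$ takes both signs on the connected set $\Gamma$, and $G=y$ at some point of $\Gamma$. \eop

\subsection{A quantitative Sard theorem}
\begin{theorem}\label{thm:sard}
Let $D\ge2$, let $F:\R^D\to\R^D$ be $\Lambda$-Lipschitz with $\sup_z\|F(z)-z\|\le R$, and let $\Y\subseteq\R^D$ be a cube. There is a constant $C$, depending only on $D,\Lambda,R$ and the side length of $\Y$, with the following property. For each $p\in(0,1)$, every $y\in\Y$ outside a set of measure at most $p|\Y|$ is a $K$-stable value of $F$, where
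\[
K=\exp\!\big(Cp^{-1}\log^2(2/p)\big).
\]
\end{theorem}
\pf Constants in this proof depend only on the listed quantities. Translating the domain and the range, we may center $\Y$ at $0$. Put $\mathcal B=B(0,\max_{y\in\Y}\|y\|+R+2+3\sqrt D)$. Multiplying $F$ by a cutoff and dividing by a constant $L\in[1,C]$, we obtain a compactly supported $1$-Lipschitz map $f$ with $f=F/L$ on $\mathcal B$ and $\int\|\nabla f\|^2\le C$. Let $\eta\in(0,\frac12]$, and let $\tau$ be as in Lemma~\ref{lem:one}.

\smallskip\noindent\emph{(i) Summing over scales.}
For $\ell\in\{1,\frac12,\frac14,\dots\}$, let $f^\ell$ be the convolution of $f$ with a standard mollifier of radius $\tau\ell/2$. Then $f^\ell$ is $1$-Lipschitz and $\|f^\ell-f\|\le\tau\ell/2$. Tile $\R^D$ by cubes $I$ of diameter $\ell$, with centers $z_I$. Put $B_I=B(z_I,3\sqrt D\ell)$, and let $J_I$ be the mean of $\nabla f^\ell$ over $B_I$.

Apply Lemma~\ref{lem:one} to $w\mapsto f^\ell(z_I+\ell w)/\ell$ and $J_I$. Let $Y_I$ be $\ell$ times the resulting exceptional set. Then
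\[
|Y_I|\le C\log(1/\eta)\int_{B_I}\|\nabla f^\ell-J_I\|^2 .
\]
For a fixed $\ell$ the balls $B_I$ have bounded overlap. By Jensen's inequality and Plancherel's theorem,
\begin{align*}
\sum_{\diam I=\ell}\int_{B_I}\|\nabla f^\ell-J_I\|^2
&\le C\int_{\|v\|\le6\sqrt D}\int_{\R^D}\|\nabla f^\ell(w+\ell v)-\nabla f^\ell(w)\|^2\,dw\,dv\\
&\le C\int_{\R^D}\|\widehat{\nabla f}(\zeta)\|^2\min\{\|\ell\zeta\|^2,\,1,\,\|\tau\ell\zeta\|^{-2}\}\,d\zeta .
\end{align*}
For each $\zeta$, the sum of the last minimum over dyadic $\ell$ is at most $C\log(1/\eta)$. Therefore $\sum_I|Y_I|\le C\log^2(1/\eta)$, where the sum runs over all scales.

\smallskip\noindent\emph{(ii) The exceptional set.}
Put $k=\lceil\eta^{-1}\log^2(1/\eta)\rceil$, and let $E_1$ be the set of points that lie in at least $k$ of the sets $Y_I$. By Markov's inequality, $|E_1|\le C\eta$.

Let $\nu$ be the image under $f$ of Lebesgue measure on $\mathcal B$. By the Hardy--Littlewood maximal inequality, there is a set $E_2$ with $|E_2|\le C\eta$ such that
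\begin{equation}\label{max}
\nu\big(B(v,5\sqrt Ds)\big)<s^D/\eta\qquad\text{for all }v\notin E_2\text{ and }s>0 .
\end{equation}
Put $E=L(E_1\cup E_2)$. Taking $\eta=cp$ with $c$ small, we have $|E|\le p|\Y|$.

\smallskip\noindent\emph{(iii) Stability.}
Let $y\in\Y\setminus E$, and let $\varepsilon,z,G$ be as in the definition of a stable value. Put $K_0=2^{k+1}/\tau$. If $K_0\varepsilon>1$, then \eqref{exist} gives $\bar z\in G^{-1}(y)$ with
\[
\|\bar z-z\|\le2R+2\varepsilon\le(2RK_0+2)\varepsilon .
\]
Now let $K_0\varepsilon\le1$. The interval $[2\varepsilon/\tau,K_0\varepsilon)$ contains $k$ of the scales $\ell$. For at least one of them, a cube $I\ni z$ of diameter $\ell$ satisfies $y/L\notin Y_I$. We have $B_I\subseteq\mathcal B$ and
\[
\|f^\ell(z)-y/L\|\le\tau\ell,\qquad\|G/L-f^\ell\|\le\tau\ell\ \text{ on }B_I .
\]
Alternative (a) of Lemma~\ref{lem:one} would contradict \eqref{max} with $v=y/L$ and $s=\eta\ell$. So (b) holds, and there is $\bar z\in B_I$ with $G(\bar z)=y$. It satisfies $\|\bar z-z\|\le4\sqrt DK_0\varepsilon$.

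In both cases the stability constant is at most $CK_0\le\exp(Cp^{-1}\log^2(2/p))$. \eop

\subsection{The main theorem and its consequences}
\begin{theorem}[Uniform Hausdorff stability]\label{thm:main}
Let Assumption~\ref{a1} hold, and let $\Y\subseteq\R^{d+n}$ be a cube. There is a constant $C$, depending only on $d,n,M$ and the side length of $\Y$, with the following property. For every $\pi^c$ and every $p\in(0,1)$, there is a set $E$ with $|E|\le p|\Y|$ such that
\begin{equation}\label{main}
\mathbb H\big(\Sol^\lambda_y(\pi),\Sol_y(\pi^c)\big)\le K(p)\big(\Delta(\pi,\pi^c)+\lambda\big),\qquad K(p):=\exp\!\big(Cp^{-1}\log^2(2/p)\big),
\end{equation}
for all $y\in\Y\setminus E$, all $\pi\in\Theta\times[0,\infty)$ and all $\lambda\ge0$.
\end{theorem}
\pf By Lemma~\ref{lem:F}, Theorem~\ref{thm:sard} applies to $F=F_{\pi^c,0}$ with $\Lambda=R=3M+1$. Let $y$ be a $K$-stable value of $F$. Put $G=F_{\pi,\lambda}$ and $\varepsilon=\varepsilon(\pi,\pi^c,\lambda)$; we may assume that $\varepsilon>0$.

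If $F(z)=y$, then stability gives a point of $G^{-1}(y)$ within $K\varepsilon$ of $z$. If $G(z)=y$, then $\|F(z)-y\|\le\varepsilon$. Stability, with $F$ itself as the perturbed map, gives a point of $F^{-1}(y)$ within $K\varepsilon$ of $z$. Since $\Pi_\X$ is nonexpansive, \eqref{normal} bounds the Hausdorff distance by $K\varepsilon$. Enlarging $C$ absorbs the factor $2n(M+1)$. \eop

The set $E$ does not depend on $\pi$ or $\lambda$. Hence \eqref{main} covers data-dependent choices of $\lambda$, as well as parameters estimated from contaminated samples.

\begin{corollary}[Rates of convergence]\label{cor:rate}
Let Assumption~\ref{a1} hold, and put $H_N(y)=\mathbb H(\Sol^{\lambda_N}_y(\hat\pi_N),\Sol_y(\pi^c))$.
\begin{enumerate}
\item[(i)] For almost every $y$ there is $K_y<\infty$ such that $H_N(y)\le K_y(\Delta_N+\lambda_N)$ for every $N$ and every sample. In particular, $H_N(y)\to0$ almost surely if Assumption~\ref{a2} holds and $\lambda_N\to0$.
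\item[(ii)] Suppose that $\mathbb E[\Delta_N+\lambda_N]\le C_0N^{-1/2}$, and that $y$ is uniform on $\Y$ and independent of the sample. Then
\[
\mathbb P\{H_N(y)>N^{-1/4}\}\le C'\,\frac{(\log\log N)^2}{\log N}\qquad(N\ge N_0),
\]
where $C'$ and $N_0$ depend only on $C$ and $C_0$.
\end{enumerate}
\end{corollary}
\pf For (i), let $p\downarrow0$ and cover $\R^{d+n}$ by countably many cubes. For (ii), take $p=8C(\log\log N)^2/\log N$. Then $K(p)\le N^{1/8}$ for large $N$. By Markov's inequality, $\Delta_N+\lambda_N>N^{-3/8}$ has probability at most $C_0N^{-1/8}$. \eop

Because the constant is uniform in the base point, we may also center the estimate at the data. Let $\mathbb P_{\mathcal S^N}$ denote the posterior distribution of $\theta^c$.

\begin{corollary}[Posterior guarantee]
Let Assumption~\ref{a1} hold. Fix a sample, and suppose that $\mathbb P_{\mathcal S^N}\{\|\theta^c-\hat\theta_N\|_\infty\le\hat\delta_N\}\ge1-\alpha$. Then, for all $y\in\Y$ outside a set of measure at most $p|\Y|$,
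\[
\mathbb P_{\mathcal S^N}\Big\{\mathbb H\big(\Sol_y^\lambda(\hat\pi_N),\Sol_y(\pi^c)\big)\le K(p)(2\hat\delta_N+\lambda)\text{ for all }\lambda\ge0\Big\}\ge1-\alpha .
\]
\end{corollary}
\pf Apply Theorem~\ref{thm:main} with base point $\hat\pi_N$. The two sets lie within Hausdorff distances $K(p)\lambda$ and $K(p)\Delta_N$ of $\Sol_y(\hat\pi_N)$. On the credible event, $\Delta_N\le2\hat\delta_N$. \eop

\begin{remark}\label{rem:growth}
Let $\vartheta(x)$ be the set of lower-level maximizers for $\lambda=0$ and $y=0$. The growth condition in \cite[Proposition 2 and Theorem 7]{MCC} requires that, for every $x$, each feasible $\theta$ lose at least $\gamma_0\operatorname{dist}(\theta,\vartheta(x))^{p_0}$ against the optimal value. A maximizer at $x'$ loses at most $2\|g(x)-g(x')\|_\infty$ at $x$. The condition therefore makes $\vartheta$ Hausdorff continuous. Since its values are faces of a polytope and $\X$ is connected, $\vartheta$ must be constant. Theorem~\ref{thm:main} has no such restriction and covers, for instance, Example~\ref{ex}(i).
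\end{remark}

\section{Worst-case instances}
We now show that the exponential factor in \eqref{main} is necessary. In this section $d\ge3$, $\X=[-2,2]^d$, and $c,C$ depend only on $d$.

We use the following consequence of the Hurewicz theorem \cite[Theorem 4.32]{Hat}. Let $\Sigma$ be a finite polyhedron that is homotopy equivalent to a wedge of $(d-1)$-spheres. A map from the boundary of a $d$-cube to $\Sigma$ extends to the cube if it is trivial in $H_{d-1}(\Sigma)$. If the map is Lipschitz, the extension can be chosen Lipschitz, because $\Sigma$ is a Lipschitz retract of a neighborhood.

\begin{proposition}\label{prop:tree}
For every sufficiently large multiple $k$ of $d$, there are a $C$-Lipschitz map $h:\X\to B(0,C)$, a number $t\in(0,2^{-k/d}]$ and an open set $W\subseteq[-1,1]^d$ such that
\[
|W|\ge ck^{-d/(d-1)},\qquad W\subseteq h([-1,1]^d),\qquad(W+te_1)\cap h(\X)=\emptyset .
\]
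\end{proposition}
\pf Let $m\in(0,\frac1{16}]$; its value is fixed in step (i). We construct a $(C/m)$-Lipschitz map $\rho$ that equals the identity outside a tree of thin tubes and omits many small cubes. Then we put $h=m\rho$.

\smallskip\noindent\emph{(i) The boxes.}
Put $\varrho=2^{-1/d}$, $V_0=\prod_{i=1}^d[-\varrho^{i-1},\varrho^{i-1}]$ and $q=-\varrho^{d-1}e_d$. The similarities
\[
S_\pm(x)=\pm\big(\tfrac12e_1+\varrho\,(x_d,x_1,\dots,x_{d-1})\big)
\]
map $V_0$ onto its halves $V_\pm=V_0\cap\{\pm x_1\ge0\}$, and $S_\pm(q)=0$. A \emph{box of generation $j$} is a set $V=S_V(V_0)$, where $S_V$ is a composition of $j$ of the maps $S_\pm$. Its children are $S_V(V_\pm)$. Its \emph{middle part}, \emph{axis} and \emph{tube} are the images under $S_V$ of
\[
\tfrac34V_0,\qquad[q,0],\qquad T_0=[-m,m]^{d-1}\times[q_d,m].
\]
We use generations $0,\dots,k$, and call the boxes of generation $k$ \emph{leaves}.

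Call $V$ \emph{blocked} if its middle part meets the tube of a proper ancestor $V'$. The axis of $V'$ lies in the common face of the two children of $V'$, so it misses the interior of $V$. Hence $\diam V\le Cm\diam V'$, and $V$ lies within distance $Cm\diam V'$ of that axis. For each generation of $V'$, these neighborhoods have total volume at most $Cm^{d-1}$. Choose $m=ck^{-1/(d-1)}$ with $c$ so small that the blocked boxes cover at most half of $V_0$.

A box is \emph{active} if none of its proper ancestors is blocked. A leaf is \emph{good} if it is active and not blocked. The good leaves fill at least half of $V_0$.

\smallskip\noindent\emph{(ii) Stems and nodes.}
Every active box $V$ receives two pieces, a node and a stem. We describe them, and the map $\rho$ on them, in the coordinates of $V_0$. They are transferred to $V$ by conjugation with $S_V$, which preserves Lipschitz constants and degrees.

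Put $\mu=\frac18$ for leaves and $\mu=m$ otherwise. The \emph{node} is $[-\mu,\mu]^d$. The \emph{stem} is
\[
\{(x',x_d)\mid q_d+m/\varrho\le x_d\le-\mu,\ \|x'\|_\infty\le w(x_d)\},
\]
where $w$ is affine, with value $m$ at the lower end and $\mu$ at the upper end. The stem of the root is continued down to $x_d=-2$. The upper end of each stem is the bottom face of its node. The lower ends of the children's stems are the squares $\{\pm m\}\times[-\varrho m,\varrho m]^{d-1}$ on the boundary of the parent's node.

The pieces meet only along these ends. Indeed, the pieces of a box other than the root lie in the interior of that box. In the parent's coordinates, they satisfy $|x_1|>m$ except at the lower end of the stem. They also lie in the middle part of the parent, which misses the tubes of all earlier ancestors.

Fix a Lipschitz map $\beta:[-1,1]^{d-1}\to\partial V_0$ that equals $q$ on the boundary and has degree $-1$ when its domain is oriented as the bottom face of a cube. On the stem, put $z'=x'/w(x_d)$ and $\psi=(2\|z'\|_\infty-1)^+$, and define
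\[
\rho(x)=\begin{cases}\beta(2z'),&\|z'\|_\infty\le\frac12,\\[2pt](1-\psi)q+\psi x,&\frac12\le\|z'\|_\infty\le1 .\end{cases}
\]
This map is $(C/m)$-Lipschitz and equals the identity on the lateral boundary. Put $\rho(x)=x$ outside all pieces, and on those parts of the node boundaries where no stem is attached.

\smallskip\noindent\emph{(iii) Filling the nodes.} There are three cases.

\emph{A blocked box that is not a leaf.} Put $\rho(sx)=s\rho(x)$ for $x$ on the boundary of the node and $s\in[0,1]$. This extension is $(C/m)$-Lipschitz, with values in $V_0$.

\emph{A leaf.} The boundary map does not depend on $m$. It takes values in $\Sigma_1=V_0\setminus(-\frac18,\frac18)^d$. If $\beta$ were replaced by the constant $q$, the map would be linearly homotopic to the identity in $\Sigma_1$, because the image of the bottom face stays in $\{x_d\le-\frac18\}$. Its degree about $0$ is therefore $1-1=0$. We fix a Lipschitz extension with values in $\Sigma_1$.

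\emph{An unblocked box that is not a leaf.} Three stems are attached to the node. For $z\in\partial[-1,1]^d$ we can write
\[
\rho(mz)=\Upsilon(z)+\bar\psi(z)\,mz,
\]
where $\bar\psi=\psi$ on the three stem ends and $\bar\psi=1$ elsewhere. On the bottom face, $\Upsilon$ is given by $\beta$ on the inner part and by $(1-\psi)q$ on the outer part. On the inner parts of the other two ends it is given by $S_\pm\circ\beta$. It vanishes elsewhere, since $S_\pm(q)=0$.

Thus $\Upsilon$ and $\bar\psi$ are Lipschitz and independent of $m$. The values of $\Upsilon$ lie in $\Sigma_2=\partial V_+\cup\partial V_-$. This set is homotopy equivalent to a wedge of two spheres, and a class in $H_{d-1}(\Sigma_2)$ is determined by its degrees about the centers of $V_\pm$.

The bottom face contributes $-1$ to both degrees. The lower end of a child's stem has opposite orientations as a face of that stem and as a part of the node's boundary. So it contributes $+1$ about the center of that child and $0$ about the other center. Both degrees vanish, and we fix a Lipschitz extension $\bar\Upsilon:[-1,1]^d\to\Sigma_2$. For $z\in\partial[-1,1]^d$ and $s\in[0,1]$, put
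\[
\rho(smz)=\begin{cases}\bar\Upsilon(2sz),&s\le\frac12,\\[2pt]\Upsilon(z)+(2s-1)\bar\psi(z)\,mz,&s\ge\frac12 .\end{cases}
\]
This extension is $(C/m)$-Lipschitz. Each value either lies in $\Sigma_2$ or is a convex combination of $q$, $0$ and $mz$, and hence lies in $T_0$.

The resulting map $\rho$ is continuous on the convex set $\X$ and is $(C/m)$-Lipschitz on each of finitely many polyhedral parts. It is therefore $(C/m)$-Lipschitz on $\X$.

\smallskip\noindent\emph{(iv) The omitted cubes.}
For a good leaf $V$, let $O_V$ be the interior of its node. We check that $\rho$ omits $O_V$.
\begin{itemize}
\item Points outside all pieces are fixed by $\rho$ and do not belong to $O_V$.
\item The pieces of $V$ are mapped into $V\setminus O_V$.
\item The pieces of a proper ancestor are mapped into its tube, into the boundaries of its children or, for the root, outside $V_0$. These sets miss the middle part of $V$, which contains $O_V$.
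\item The pieces of any other box are mapped into that box, which misses the interior of $V$.
\end{itemize}

Since $d$ divides $k$, the linear part of $S_V$ is $\pm\varrho^k$ times the identity. So $O_V-\frac14\varrho^ke_1$ lies in the middle part of $V$ and meets no piece. Hence $\rho$ fixes every point of this set. The conclusions follow with
\[
h=m\rho,\qquad t=\tfrac14m\varrho^k,\qquad W=m\bigcup_{V\text{ good}}\big(O_V-\tfrac14\varrho^ke_1\big),
\]
because $|W|\ge cm^d$. \eop

An \emph{estimator} is a measurable rule that maps $(\mathcal S^N,y)$ to a nonempty compact set $\hat{\Sol}\subseteq\X$. It may use full knowledge of $\Phi$, $\varphi$ and the $Q_j$.

\begin{theorem}\label{thm:lower}
Let $d\ge3$, $n=2$, $r^c=0$ and $\Y=[-1,1]^{d+2}$. There are $M,c>0$, depending only on $d$, such that the following statements hold for instances satisfying Assumption~\ref{a1}.
\begin{enumerate}
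\item[(i)] For every sufficiently small $p$ there is an instance in which \eqref{main} fails on a set of shifts of measure greater than $p|\Y|$ when $K(p)$ is replaced by $\exp(cp^{-1+1/d})$.
\item[(ii)] For every sufficiently large $N$ there are an instance and two values of $\theta^c$ such that every estimator satisfies
\[
\mathbb P\big\{\mathbb H(\hat{\Sol},\Sol_y(\pi^c))\ge\tfrac12\big\}\ge c(\log N)^{-d/(d-1)}
\]
for at least one of them. Here $y$ is uniform on $\Y$ and independent of the sample.
\end{enumerate}
\end{theorem}
\pf Take the mixture of Example~\ref{ex}, and take $h,t,W$ from Proposition~\ref{prop:tree}. Put $\Phi(x,\xi)=h(x)-\chi(\xi)e_1$, $\varphi=0$ and $\pi_s=(\theta(s),0)$. At $\pi_s$, problem \eqref{B} becomes
\[
a+se_1\in h(x)+\mathcal N_\X(x).
\]
Let $a\in W$. For $s=0$ there is a solution in $[-1,1]^d$. For $s=t$ all solutions lie on $\partial\X$. Therefore
\begin{equation}\label{far}
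\mathbb H\big(\Sol_y(\pi_t),\Sol_y(\pi_0)\big)\ge1,\qquad\Delta(\pi_t,\pi_0)=t\le2^{-k/d},
\end{equation}
on a fraction at least $c_1k^{-d/(d-1)}$ of $\Y$, where $c_1>0$ depends only on $d$.

For (i), let $k$ be the largest multiple of $d$ with $c_1k^{-d/(d-1)}>p$. Then $k\ge cp^{-1+1/d}$. With $\pi^c=\pi_0$, \eqref{far} shows that any valid constant is at least $2^{k/d}$.

For (ii), we use Le Cam's two-point argument. Let $k$ be the least multiple of $d$ with $2^{-k/d}\le N^{-1/2}$. The Kullback--Leibler divergence of $P_{\theta(t)}$ from $P_{\theta(0)}$ is at most their $\chi^2$-divergence, which is $t^2$. By Pinsker's inequality, the laws of the two samples are at total variation distance at most $\sqrt{Nt^2/2}<\frac34$.

Under \eqref{far}, no set is at Hausdorff distance less than $\frac12$ from both solution sets. For each such $y$, the two error probabilities therefore sum to at least $\frac14$. Integrate over $y$ and use $k\le C\log N$. \eop

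\section{Concluding remarks}
The hypotheses of the convergence theorem of \cite{MCC} already imply a linear bound on the Hausdorff error at all but a fraction $p$ of the shifts, with a constant that is uniform over the problem class. Example~\ref{ex} shows that the linear rate is the best possible and that exceptional shifts must be allowed. At a prescribed shift, such as $y=0$, Theorem~\ref{thm:every} still gives joint convergence.

For $d\ge3$, $n=2$ and the bound $M$ of Theorem~\ref{thm:lower}, the best uniform constant $K^*(p)$ on $[-1,1]^{d+2}$ satisfies
\[
cp^{-1+1/d}\le\log K^*(p)\le Cp^{-1}\log^2(2/p)
\]
for small $p$. Thus no power of $1/p$ below $1$ is valid in all dimensions. The exact order of $\log K^*(p)$ in a fixed dimension remains open.

\begin{thebibliography}{99}
\bibitem{ADS} F. Areces, J. C. Duchi and M. Sommers, \emph{Random tilts to find stationary points in stochastic convex optimization}, arXiv:2609.17798, 2026.
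\bibitem{AS} J. Azzam and R. Schul, \emph{Hard Sard: quantitative implicit function and extension theorems for Lipschitz maps}, Geom. Funct. Anal., 22 (2012).
\bibitem{BCL} H. Brezis, J.-M. Coron and E. H. Lieb, \emph{Harmonic maps with defects}, Comm. Math. Phys., 107 (1986).
\bibitem{Bro} F. E. Browder, \emph{On continuity of fixed points under deformations of continuous mappings}, Summa Brasil. Math., 4 (1960).
\bibitem{CHT} V. Chernozhukov, H. Hong and E. Tamer, \emph{Estimation and confidence regions for parameter sets in econometric models}, Econometrica, 75 (2007).
\bibitem{Dav} G. David, \emph{Morceaux de graphes lipschitziens et int\'egrales singuli\`eres sur une surface}, Rev. Mat. Iberoamericana, 4 (1988).
\bibitem{DDJ} D. Davis, D. Drusvyatskiy and L. Jiang, \emph{Asymptotic normality and optimality in nonsmooth stochastic approximation}, arXiv:2301.06632, 2023.
\bibitem{Dor} J. R. Dorronsoro, \emph{A characterization of potential spaces}, Proc. Amer. Math. Soc., 95 (1985).
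\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, \emph{Generic minimizing behavior in semialgebraic optimization}, SIAM J. Optim., 26 (2016).
\bibitem{Hat} A. Hatcher, \emph{Algebraic Topology}, Cambridge University Press, 2002.
\bibitem{Jon} P. W. Jones, \emph{Lipschitz and bi-Lipschitz functions}, Rev. Mat. Iberoamericana, 4 (1988).
\bibitem{Kau} R. Kaufman, \emph{A singular map of a cube onto a square}, J. Differential Geom., 14 (1979).
\bibitem{KR} A. J. King and R. T. Rockafellar, \emph{Asymptotic theory for solutions in statistical estimation and stochastic programming}, Math. Oper. Res., 18 (1993).
\bibitem{MCC} W. Ma, Z. Chen and X. Chen, \emph{Bayesian distributionally robust variational inequalities: regularization and quantification}, arXiv:2509.16537, 2025.
\bibitem{Rob} S. M. Robinson, \emph{Normal maps induced by linear transformations}, Math. Oper. Res., 17 (1992).
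\bibitem{ST} D. A. Spielman and S.-H. Teng, \emph{Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time}, J. ACM, 51 (2004).
\bibitem{SSC} H. Sun, A. Shapiro and X. Chen, \emph{Distributionally robust stochastic variational inequalities}, Math. Program., 200 (2023).
\bibitem{TX} Y. Tao and H. Xu, \emph{Risk-averse Bayesian games with an unknown type distribution: Bayesian learning, equilibrium analysis, and finite-sample guarantees}, arXiv:2609.08274, 2026.
\bibitem{Yen} N. D. Yen, \emph{Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint}, Math. Oper. Res., 20 (1995).
\bibitem{Yom} Y. Yomdin, \emph{The geometry of critical and near-critical values of differentiable mappings}, Math. Ann., 264 (1983).
\end{thebibliography}
\end{document}
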